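# Efficient root-$nT$ estimation of spatial dynamic panel data models with rough nonparametric spatial weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study spatial dynamic panels with two-way fixed effects in which the weights on the outcome, its lag and the disturbance are unknown functions of distance. Both autoregressive and matrix exponential specifications are covered. If an $\ell$-term sieve has error of order $\ell^{-\varsigma}$, existing root-$nT$ theory requires $T=o(n^{1-3/\varsigma})$, and hence $\varsigma>3$. We construct a debiased GMM estimator that is asymptotically normal whenever $\varsigma>1/2$ and the approximation error is $o((nT)^{-1/2})$. With a sieve of length proportional to $n$, the requirement becomes $T=o(n^{2\varsigma-1})$, and we show that no estimator can relax it under the same assumptions. If the weights are identified link by link on a network of polynomial growth, neither smoothness nor an upper bound on $T$ is needed. Error variances may vary freely over units and periods. The best GMM variance is attained in the cases where it was previously available.

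*JEL classification:* C14, C23

*Keywords:* Spatial dynamic panels, unknown spatial weights, higher-order debiasing, heteroskedasticity, smoothness threshold

## 1. Introduction

This paper asks how smooth the unknown weights of a spatial dynamic panel data (SDPD) model must be, and how long the panel may be, for its slope coefficients to be estimable at the parametric rate.

Series estimation of distance-based weights goes back to Pinkse, Slade and Brett (2002) and Sun (2016). Gupta, Qu and Zhang (2026), henceforth GQZ, extend it to the SDPD model of Lee and Yu (2014). They allow three unknown weight functions, under a spatial autoregressive (SAR) or a matrix exponential (MESS) specification. Their Theorem 4.1(ii) gives root-$nT$ normality of sieve GMM estimators when
$$T\ell^3/n\to0\qquad\text{and}\qquad\sqrt{nT}\,\ell^{3/2-\varsigma}\to0,$$
with error variances that depend on the unit or on the period, but not on both. These rates are compatible only if $T=o(n^{1-3/\varsigma})$.

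We improve this theorem in three respects.

First, we delete the first rate condition and weaken the second to $\sqrt{nT}\,\ell^{-\varsigma}\to0$, for any $\varsigma>1/2$. The variances $\sigma_{it}^2$ need only be bounded above and away from zero. There is no loss of efficiency.

Second, the remaining condition is necessary. When it fails, two models that satisfy all the other assumptions generate the same data, although their slopes differ by an amount of order $\ell^{-\varsigma}$.

Third, smoothness can be dropped entirely when identification holds for individual links. The model then has a number of unrestricted spatial parameters proportional to $n$, and $n$ may be any power of $T$.

The table lists the smoothness required, given identification at the sieve length used.

| Panel length | GQZ | This paper, series sieve | This paper, link sieve |
|---|---|---|---|
| $T=n^{1/2}$ | $\varsigma>6$ | $\varsigma>3/4$ | none |
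| $T=n$ | not covered | $\varsigma>1$ | none |
| $T=n^a$, $a>0$ | $a<1$ and $\varsigma>3/(1-a)$ | $\varsigma>(1+a)/2$, sharp | none |

Our method draws on several literatures. Gupta (2023) uses Newton steps in spatial autoregressions whose dimension grows slowly. Removing bias by placing independent estimates in the arguments of a Taylor polynomial is the device of Koltchinskii and Li (2023), and is related to Robins et al. (2008). Higher-order orthogonal moments are developed by Mackey, Syrgkanis and Zadik (2018), by Bonhomme, Jochmans and Weidner (2024) for likelihoods with nuisance blocks of bounded dimension, and by Bonhomme, Jochmans, Newey and Weidner (2026) using independent copies of the data. Enlarging a truncation along a Newton iteration is an idea of Moser (1966).

In our setting the panel is nonstationary, so identically distributed copies are unavailable, and the weights are coupled across the whole cross-section. What makes debiasing possible is that the Jacobian depends on the second moments of the data only through their largest entrywise error. It can therefore be estimated in spectral norm at a rate that does not depend on $\ell$.

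Our results concern a new estimator, not those of GQZ. They are asymptotic, the number of sample splits can be very large, and we make no finite-sample claims.

Section 2 states the model, Section 3 defines the estimator, and Section 4 gives its properties. Section 5 concludes. Regularity assumptions and all proofs are in the appendix.

*Notation.* Let $N=nT$, let $l_n$ be the vector of ones, and let $J_n=I_n-l_nl_n'/n$. We write $\|H\|$, $\|H\|_{\rm sp}$ and $\|H\|_{\max}$ for the Frobenius, spectral and largest-entry norms. Let $H^s=H+H'$ and $\langle H,M\rangle=n^{-1}\operatorname{tr}(H'M)$, and let $\circ$ be the entrywise product. A matrix is *hollow* if its diagonal is zero, and $\operatorname{off}(H)$ is $H$ with its diagonal set to zero. If $a$ and $b$ are the vectors of absolute row and column sums of $H$, we set
$$|H|_1=n^{-1}\sum_{i,j}|H_{ij}|,\qquad |H|_2=n^{-1/2}\max\{\|a\|,\|b\|\},\qquad |H|_\infty=\max\{\|a\|_{\max},\|b\|_{\max}\}.$$

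## 2. Model specification

For $t=1,\dots,T$,
$$B_1Y_t=(\gamma I_n+B_2)Y_{t-1}+X_t\beta+\mathbf c_n+\alpha_tl_n+U_t,\qquad B_3U_t=E_t. \tag{1}$$
Here $X_t$ has a fixed number of columns, and $\mathbf c_n$ and $\alpha_t$ are fixed effects. The vector $E_t$ has independent entries $\epsilon_{it}$ and variance $\Sigma_t=\operatorname{Diag}(\sigma_{it}^2)$. With $G_k=\{g_k(d_{ij})\}$ for observed distances $d_{ij}$, the two specifications are
$$\text{SAR: }B_1=I_n-G_1,\ B_2=G_2,\ B_3=I_n-G_3;\qquad\text{MESS: }B_k=e^{G_k}.$$
Let $A=B_1^{-1}(\gamma I_n+B_2)$ and $\pi=(\gamma,\beta')'$. A parameter is $\theta=(\pi,G_1,G_2,G_3)$, with norms $|\theta|_j=\|\pi\|+\sum_k|G_k|_j$. The true value is $\theta_0$.

Let $\Phi_{kl}=\{\phi_{kl}(d_{ij})\}$, $l\le\ell$, be basis matrices. We identify a vector $(\pi',\lambda_1',\lambda_2',\lambda_3')'\in\mathbb R^p$ with the parameter that has $G_k=\sum_l\lambda_{kl}\Phi_{kl}$. The *$q$-sieve* is the subspace on which $\lambda_{kl}=0$ for $l>q$, and truncation is the coordinate projection onto it.

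Let $\theta_{(\ell)}\in\mathbb R^p$ be the sieve approximation of $\theta_0$, whose first block is $\pi_0$. Let $\theta_{(q)}$ be its truncation, and put $r_q=|\theta_{(q)}-\theta_0|_\infty$.

## 3. GMM estimation

### 3.1 Moment conditions

Stack the data as $\mathbf y_t=(Y_t',Y_{t-1}',\operatorname{vec}(X_t)')'$ and define
$$\mathcal E(\theta)=B_3J_n\,[\,B_1,\ -(\gamma I_n+B_2),\ -\beta'\otimes I_n\,],\qquad \Pi(\theta)=B_3J_nB_3^{-1},\qquad \mathcal C(\theta)=\begin{pmatrix}(B_3B_1)^{-1}\\0\end{pmatrix}.$$
An omitted argument means $\theta_0$. The vector $\mathbf z_t=\mathbf y_t-\mathcal CE_t$ is predetermined, and
$$\mathcal E\mathbf z_t=B_3J_n\mathbf c_n,\qquad \mathcal E(\theta)\mathcal C(\theta)=\Pi(\theta). \tag{2}$$
Hence $\mathcal E(\mathbf y_t-\mathbf y_s)=\Pi(E_t-E_s)$, which is free of both fixed effects.

For a symmetric matrix $\Gamma$, let
$$S(\theta;\Gamma)=\operatorname{Diag}\{(\Pi\circ\Pi)^{-1}\operatorname{diag}(\mathcal E\Gamma\mathcal E')\},\qquad R(\theta;\Gamma)=\mathcal E\Gamma-\Pi\,S(\theta;\Gamma)\,\mathcal C', \tag{3}$$
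where all matrices on the right are evaluated at $\theta$. The first expression is the variance estimator of Hartley, Rao and Kiefer (1969). It plays the role of the zero-diagonal restriction in Lin and Lee (2010) and in GQZ.

We consider two choices of time weights:

- *unit weights*, $\omega_t=1$;
- *variance weights*, $\omega_t=n/\operatorname{tr}\Sigma_t$, which must be estimated.

Put $\bar\omega=T^{-1}\sum_t\omega_t$, $\varpi_t=\bar\omega\omega_t$ and $\mu=\sum_t\omega_t\mathbb E\mathbf y_t/\sum_t\omega_t$, and define
$$\Gamma_0=\frac1T\sum_t\varpi_t\,\mathbb E(\mathbf y_t-\mu)(\mathbf y_t-\mu)',\qquad\bar\Sigma=\frac1T\sum_t\varpi_t\Sigma_t .$$
By (2), $S(\theta_0;\Gamma_0)=\bar\Sigma$ and $R(\theta_0;\Gamma_0)=0$. Each matrix $F$ thus gives a valid moment $\langle F,R(\theta;\Gamma)\rangle$, which combines linear and quadratic conditions.

### 3.2 Best instruments

A dot denotes a derivative at $\theta_0$ in a direction $h\in\mathbb R^p$. With $v=B_3l_n$, set
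$$W=\bar\Sigma^{-1}-\frac{\bar\Sigma^{-1}vv'\bar\Sigma^{-1}}{v'\bar\Sigma^{-1}v},\qquad F(h)=W\,\partial\mathcal E(\theta_0)[h],\qquad h_1'Dh_2=\langle F(h_1),\partial R(\theta_0;\Gamma_0)[h_2]\rangle. \tag{4}$$

To describe the limit variance, let $Z_t(h)$ be
$$B_3\{\dot B_1\mathbb E_{t-1}Y_t-(\dot\gamma I_n+\dot B_2)Y_{t-1}-X_t\dot\beta\}$$
minus the $\omega$-weighted time average of its expectation. Let
$$H(h)=(\dot B_3B_1+B_3\dot B_1)(B_3B_1)^{-1},\qquad\Psi(h)=\operatorname{off}(\bar\Sigma^{-1/2}H(h)\bar\Sigma^{1/2})^s,$$
$$\varphi_t(h)=\varpi_t\{Z_t(h)'WE_t+\tfrac12E_t'\bar\Sigma^{-1/2}\Psi(h)\bar\Sigma^{-1/2}E_t\}.$$
Define symmetric matrices $\mathcal I$ and $\Omega$ by
$$h'\mathcal Ih=\frac1N\sum_t\varpi_t\,\mathbb E\,Z_t(h)'WZ_t(h)+\frac{\|\Psi(h)\|^2}{2n},\qquad h'\Omega h=\frac1N\sum_t\mathbb E\varphi_t(h)^2,$$
and put $\mathcal V=\mathcal I^{-1}\Omega\mathcal I^{-1}$.

### 3.3 Debiased GMM estimation

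Let $\nu=\lceil\log^2N\rceil$. Cut the sample into windows of $\lfloor\sqrt T\rfloor$ consecutive periods, separated by gaps of $\nu$ periods. Allocate the windows at random to $\lceil\log^3N\rceil$ batches of equal size, discarding the remainder. For batch $b$, let
$$\hat\Gamma_b=\tfrac12\operatorname{avg}_{t,s}\ \hat\omega_t\hat\omega_s(\mathbf y_t-\mathbf y_s)(\mathbf y_t-\mathbf y_s)',$$
where the average runs over ordered pairs of periods in different windows of the batch.

Fix an integer $K$. For $0\le j\le K$, put
$$\eta_j=T^{-(1-j/K)/4}N^{-j/(2K)}.$$
For the series sieve of Assumption 2(a) below, let $q_j=\min\{\ell,\lceil\eta_j^{-1/\varsigma}\rceil\}$. For the link sieve of Assumption 2(b), let $q_j=\ell$.

**Algorithm 1: Estimation procedure**

**Step 1.** Using unit weights, take the entrywise median of $\hat\Gamma_b$ over the first $\nu$ batches. Round it down to the grid $N^{-1}(\mathbb Z+\upsilon)$, with $\upsilon$ uniform on $[0,1]$, and call the result $\check\Gamma$. Let $\check\theta$ minimize $\|R(\theta;\check\Gamma)\|_{\max}$ over the parameter set $\Theta$. Let $\tilde\theta$ be its truncation to the $q_0$-sieve.

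**Step 2.** For unit weights keep $\hat\omega_t=1$. For variance weights set
$$1/\hat\omega_t=\max\{n^{-1}\|\mathcal E(\tilde\theta)(\mathbf y_t-\tilde{\mathbf y})\|^2,\ 1/\log N\},$$
where $\tilde{\mathbf y}$ is the mean of the first batch. Let $\tilde\Gamma$ be the entrywise median of $\hat\Gamma_b$ over the next $\nu$ batches. Obtain $\tilde F$ and $\tilde D$ from (4) with $(\tilde\theta,\tilde\Gamma,S(\tilde\theta;\tilde\Gamma))$ in place of $(\theta_0,\Gamma_0,\bar\Sigma)$. Define the moment vector $m$ by $h'm(\theta;\Gamma)=\langle\tilde F(h),R(\theta;\Gamma)\rangle$.

**Step 3.** Let $\tilde D_q^-$ be the inverse of the $q$-sieve block of $\tilde D$, padded with zeros, and define
$$\mathcal T_{q,b}(\vartheta_1,\dots,\vartheta_K)=\vartheta_1-\tilde D_q^-\sum_{k=0}^K\frac1{k!}\,\partial^km(\tilde\theta;\hat\Gamma_b)[\vartheta_1-\tilde\theta,\dots,\vartheta_k-\tilde\theta]. \tag{5}$$
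A level-0 estimate is $\tilde\theta$. A level-$j$ estimate is $\mathcal T_{q_j,b}$ applied to $K$ estimates of level $j-1$. Compute $K$ estimates $\vartheta_1,\dots,\vartheta_K$ of level $K$, never using a batch twice.

**Step 4.** For each of the $L$ unused batches, put $\hat\theta_b=\mathcal T_{\ell,b}(\vartheta_1,\dots,\vartheta_K)$. Report
$$\hat\theta=\frac1L\sum_b\hat\theta_b,\qquad\hat{\mathcal V}=\frac N{L(L-1)}\sum_b(\hat\theta_b-\hat\theta)(\hat\theta_b-\hat\theta)'.$$

If a required inverse does not exist, the output is set to zero. Steps 1–3 use a vanishing fraction of the sample. The rounding only protects the minimizer from negligible perturbations.

## 4. Asymptotic properties

The regularity conditions B1–B4 are stated and compared with those of GQZ in Appendix B. The rate conditions are as follows.

**Assumption 1 (Sample size).** $n\to\infty$ and $T\ge N^\kappa$ for some $\kappa>0$.

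**Assumption 2 (Sieve).** One of the following holds.

(a) *Series sieve.* For some $\varsigma>1/2$, $r_q\le Cq^{-\varsigma}$ for $1\le q\le\ell$, and $\sqrt N\,r_\ell\to0$. Put $\iota=1-1/(2\varsigma)$.

(b) *Link sieve.* The $G_k$ are symmetric and vanish outside a known set of $\ell\asymp n$ links. In the graph formed by these links, every ball of radius $r\ge1$ contains at most $Cr^C$ units. The $\Phi_{kl}$ are the discrete cosine basis on the links, scaled to mean square one, so that $r_\ell=0$. Put $\iota=1$.

Assumption 1 is equivalent to Assumption 1 of GQZ, and their Assumption 2 already requires $\sqrt N\ell^{-\varsigma}\to0$. Case (b) admits any bounded functions $g_k$ supported on the links, continuous or not.

### 4.1 Estimators of the finite-dimensional parameter

**Theorem 4.1.** *Let Assumptions 1, 2 and B1–B4 hold, and fix $K\ge2/(\kappa\iota)$. Use unit weights, or use variance weights and suppose that $T\le nN^{-\kappa}$. Then, for SAR and for MESS, the eigenvalues of $\mathcal V$ are bounded and bounded away from zero. For every sequence of unit vectors $f\in\mathbb R^p$,*
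$$\frac{\sqrt N\,f'(\hat\theta-\theta_{(\ell)})}{(f'\mathcal Vf)^{1/2}}\xrightarrow{d}N(0,1).$$
*In particular, $\sqrt{nT}\,\mathcal V_\pi^{-1/2}(\hat\pi-\pi_0)\xrightarrow{d}N(0,I)$, where $\mathcal V_\pi$ is the $\pi$-block of $\mathcal V$.*

For the efficiency comparison, let $V_t^*$ be the forward orthogonal deviations of the residuals
$$V_t(\theta)=B_3\{B_1Y_t-(\gamma I_n+B_2)Y_{t-1}-X_t\beta\}.$$
Call $\sum_t(Q_t'V_t^*+V_t^{*\prime}P_tV_t^*)$ a *linear-quadratic moment* if three conditions hold:

- $Q_t$ is predetermined and square integrable;
- $P_t$ is nonrandom, symmetric and hollow;
- both annihilate $B_3l_n$, and they may depend smoothly on $\theta$.

The optimal and best moments of GQZ have this form when $B_3l_n$ is proportional to $l_n$, which is the case in which their demeaning removes the time effects.

**Theorem 4.2.** *Under the conditions of Theorem 4.1:*

*(i) $f'\hat{\mathcal V}f-f'\mathcal Vf=o_p(1)$.*

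*(ii) If $\omega_t\Sigma_t$ does not depend on $t$, then $\mathcal V=\mathcal I^{-1}$. Moreover, $D_*'\Omega_*^{-1}D_*\preceq\mathcal I$ for every vector of linear-quadratic moments with expected Jacobian $ND_*$ and nonsingular variance $N\Omega_*$.*

Part (ii) covers $\sigma_{it}^2=\sigma_i^2$ with unit weights, and $\sigma_{it}^2=\sigma_i^2\sigma_t^2$ with variance weights. The rates in GQZ imply $T\le nN^{-\kappa}$ for some $\kappa>0$, so all three of their variance cases are included.

### 4.2 Estimators of the infinite-dimensional parameter

Let $\phi_k(d)=(\phi_{k1}(d),\dots,\phi_{k\ell}(d))'$ and $\hat g_k(d)=\phi_k(d)'\hat\lambda_k$. Let $\hat{\mathcal V}_k$ be the $\lambda_k$-block of $\hat{\mathcal V}$.

**Theorem 4.3.** *Let the conditions of Theorem 4.1 hold. If $\phi_k(d)\ne0$ and the approximation error at $d$ is $o(\|\phi_k(d)\|/\sqrt N)$, then*
$$\frac{\sqrt N\{\hat g_k(d)-g_k(d)\}}{\{\phi_k(d)'\hat{\mathcal V}_k\phi_k(d)\}^{1/2}}\xrightarrow{d}N(0,1).$$

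With the link sieve, this gives a confidence interval of length $O_p(T^{-1/2})$ for each individual weight.

### 4.3 Necessity of the rate condition

**Theorem 4.4.** *Let $\varsigma>0$, and let $n,T,\ell\to\infty$ with $n$ even and $\ell\le n/8$. For each of SAR and MESS there are two Gaussian models, with common distances, regressors, basis and $\Theta$, such that:*

*(i) both satisfy B1–B4 and $r_q\le2q^{-\varsigma}$ for all $q\le\ell$;*

*(ii) the data have the same distribution under both;*

*(iii) their values of $\beta$ differ by at least $(4\ell)^{-\varsigma}$.*

*Consequently, unless $\sqrt N\ell^{-\varsigma}\to0$, no estimator gives $\sqrt N(\hat\beta-\beta_0)$ a centered normal limit under both models. If $\sqrt N\ell^{-\varsigma}\to\infty$, no estimator is $\sqrt N$-consistent under both.*

Taking $\ell=\lfloor n/8\rfloor$ shows that the frontier $T=o(n^{2\varsigma-1})$ is exact, and that $\varsigma\le1/2$ never suffices. There is no conflict with Assumption 2(b). The two models are identified on the series sieve, as GQZ require, but not link by link.

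## 5. Conclusion

Under identification on the sieve, root-$nT$ inference in the three-channel SDPD model is governed by approximation error, and the dimension of the sieve imposes no further cost. Under identification link by link, the weights may be arbitrary. We have not treated fixed $T$, nor efficiency under nonseparable variances. A version of the estimator that uses fewer sample splits would also be useful.

## A. Notations and Definitions

The constants $c>0$, $C<\infty$ and $\rho<1$ may change from line to line. We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le C(\log N)^Cb$. Let $\tau$ be the number of periods in a batch, and put $\delta=N^{-\kappa\iota/4}$. The definitions give
$$T\lesssim\tau,\quad L\tau/T\to1,\quad T^{-1/4}\le\delta,\quad\delta^K\le N^{-1/2},\quad\delta\eta_{j-1}\le\eta_j,\quad q_j\le C\delta^2N,\quad r_{q_j}\le C\eta_j. \tag{A1}$$

For matrices with $O(n)$ rows and columns, the Cauchy–Schwarz inequality and $\|M\|_{\rm sp}\le|M|_\infty$ give
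$$\begin{gathered}|M_1HM_2|_j\le|M_1|_\infty|H|_j|M_2|_\infty,\qquad|H_1H_2|_1\le|H_1|_2|H_2|_2,\qquad|H|_1\le C|H|_2\le C|H|_\infty,\\ \|H\|\le\sqrt n\,|H|_2,\qquad|\langle H,M\rangle|\le|H|_1\|M\|_{\max}.\end{gathered} \tag{A2}$$
If the entries of $x$ are bounded in $L^4$, Minkowski's inequality gives $\mathbb E\|Hx\|^4\le Cn^2|H|_2^4$.

We use three standard results.

1. (Hoeffding, 1963.) The mean of $w$ draws from $[-C,C]$, taken independently or without replacement, deviates from its expectation by more than $x$ with probability at most $2e^{-wx^2/(2C^2)}$.
2. (Burkholder, 1973, combined with Minkowski's inequality.) Martingale differences satisfy $\|\sum_id_i\|_{L^4}^2\le C\sum_i\|d_i\|_{L^4}^2$.
3. (Cauchy's estimate.) If a holomorphic map is bounded by $M$ on a ball of radius $2r$, then its $k$th derivative has multilinear norm at most $M(k/r)^k$ on the concentric ball of radius $r$.

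Let $\epsilon$ have independent centered entries with bounded fourth moments. Direct expansion gives the first bound below, for nonrandom $x$ and $H$. Result 2 gives the second, for hollow $P$ and $x$ independent of $\epsilon$:
$$\operatorname{Var}(x'\epsilon+\epsilon'H\epsilon)\le C(\|x\|^2+\|H\|^2),\qquad\mathbb E(x'\epsilon+\epsilon'P\epsilon)^4\le C(\mathbb E\|x\|^4+\|P\|^4). \tag{A3}$$

## B. Regularity Assumptions

**Assumption B1.** The $\epsilon_{it}$ are independent with mean zero, $\sigma_{it}^2\ge c$ and $\mathbb E\epsilon_{it}^4\le C$.

**Assumption B2.** (i) $|\theta_0|_\infty$, $|B_1^{-1}|_\infty$, $|B_3^{-1}|_\infty$ and $|\sum_{j\ge0}\operatorname{abs}(A^j)|_\infty$ are bounded, where $\operatorname{abs}$ acts entrywise. (ii) $|\Phi_{kl}|_\infty\le C$, and $|h|_2\le C\|h\|$ for all $h\in\mathbb R^p$.

**Assumption B3.** The entries of $X_t$, $\mathbf c_n$ and $Y_0$, and the $\alpha_t$, are uniformly bounded constants.

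**Assumption B4 (Identification).** (i) $\mathcal I\succeq cI_p$, both for unit weights and for the weights in use.

(ii) $\Theta\subset\mathbb R^p$ is a known compact set that contains $\theta_{(\ell)}$, and $|\theta|_\infty$, $|B_1^{-1}|_\infty$ and $|B_3^{-1}|_\infty$ are bounded on it. With unit weights, for every $\eta>0$,
$$\liminf_{N}\ \inf\{\|R(\theta;\Gamma_0)\|_{\max}:\theta\in\Theta,\ |\theta-\theta_0|_\infty\ge\eta\}>0.$$

Assumptions B1–B3 follow GQZ, with unrestricted variances and only four moments. We make explicit that the inverses and the initial value are bounded. We also measure approximation errors in row and column sums, as their Lemma S5 does.

The second bound in B2(ii) is our counterpart of their upper eigenvalue conditions. When each unit has a bounded number of neighbors, it says that the Gram matrix $\{\langle\Phi_{kl},\Phi_{kl'}\rangle\}$ has bounded eigenvalues. It holds automatically under Assumption 2(b). For bases with unbounded support it is a restriction.

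By Theorem 4.2(ii), a rank condition for any system of linear-quadratic moments implies B4(i) in the cases covered there. The two weightings are then equivalent, because their $\bar\Sigma$ are proportional and weighted centering minimizes a weighted sum of squares.

Assumption B4(ii) is global separation, which GQZ obtain in their Lemma C2 by applying the rank condition away from $\theta_0$. If all members of $\Theta$ have truncation errors $O(q^{-\varsigma})$, then
$$|\theta-\theta_{(\ell)}|_\infty\le C(\sqrt q\,\|\theta-\theta_{(\ell)}\|+q^{-\varsigma})\quad\text{for every }q, \tag{B1}$$
so separation in the Euclidean norm suffices.

## C. Lemmas and Theorems

### C.1 Key lemmas

We first record that $A^j$ decays geometrically. By B2(i),
$$(j+1)\|A^jx\|_1\le C\sum_{i\le j}\|A^ix\|_1\le C^2\|x\|_1,$$
and the same holds for $A'$. Submultiplicativity then gives $|A^j|_\infty\le C\rho^j$. Thus the entries of $\mathbf y_t$ are bounded in $L^4$, and $\mathbf y_t-\mathbb E\mathbf y_t$ is a linear function of the errors with bounded spectral norm.

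**Lemma C1.** *On a ball $|\theta-\theta_0|_\infty\le c$, for fixed $k$:*

*(i) $\langle F,R(\theta;\Gamma)\rangle=\langle M_F(\theta),\Gamma\rangle$, where $|\partial^kM_F[h_1,\dots,h_k]|_2\le C|F|_2\prod_i|h_i|_\infty$.*

*(ii) For $k\ge1$, $|\partial^kM_F[h_1,\dots,h_k]|_1\le C|F|_2|h_1|_2\prod_{i\ge2}|h_i|_\infty$.*

*(iii) The largest entries of $\partial^kR[h_1,\dots,h_k]$ and $\partial^kS[h_1,\dots,h_k]$ are at most $C\|\Gamma\|_{\max}\prod_i|h_i|_\infty$. For $k=0$ this also holds on $\Theta$.*

*(iv) For $k\ge1$ and $j=1,2$, $|\partial^k\mathcal E[h_1,\dots,h_k]|_j\le C|h_1|_j\prod_{i\ge2}|h_i|_\infty$.*

*Proof.* Allow $\theta$ to be complex, with transposes unconjugated. On a small ball, $B_1^{\pm1}$, $B_2$ and $B_3^{\pm1}$ are holomorphic and bounded in $|\cdot|_\infty$. We have $\Pi=I_n-vu'/n$, where $v=B_3l_n$ and $u=B_3^{-1\prime}l_n$ have bounded entries. Hence $|\Pi\circ\Pi-I_n|_\infty\le C/n$. It follows that $\mathcal E$, $\mathcal C$, $\Pi$ and $(\Pi\circ\Pi)^{-1}$ are bounded in $|\cdot|_\infty$ on the ball, and likewise on $\Theta$. This proves (iii) for $k=0$.

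From (3),
$$M_F=\mathcal E'F-\mathcal E'\operatorname{Diag}(d_F)\mathcal E,\qquad d_F=(\Pi\circ\Pi)^{-1\prime}\operatorname{diag}(\Pi'F\mathcal C). \tag{C1}$$
By (A2), $|M_F|_2\le C|F|_2$.

The derivative of $B_k$ is $\pm\dot G_k$ under SAR and $\int_0^1e^{sG_k}\dot G_ke^{(1-s)G_k}ds$ under MESS. So the first derivatives of $\mathcal E$, $\mathcal C$, $\Pi$ and $(\Pi\circ\Pi)^{-1}$ have $|\cdot|_j$-norm at most $C|h|_j$. Apply the product rule to (C1). Each term has one factor of $|\cdot|_2$-norm at most $C|h|_2$, one of $|\cdot|_2$-norm at most $C|F|_2$, and other factors bounded in $|\cdot|_\infty$. Then (A2) gives (ii) for $k=1$. Cauchy's estimate yields all higher derivatives on a smaller ball. ∎

Define the linear function of $F$
$$\chi_t(F)=n^{-1/2}\varpi_t(\zeta_t'E_t+E_t'P_FE_t),\qquad\zeta_t=\Pi'F(\mathbf z_t-\mu),\qquad P_F=\Pi'F\mathcal C-\Pi'\operatorname{Diag}(d_F)\Pi.$$
The matrix $P_F$ is hollow by the definition of $d_F$. Hence the $\chi_t(F)$ are martingale differences, and (A3) gives $\|\chi_t(F)\|_{L^4}\le C|F|_2$.

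**Lemma C2.** *(i) $\|D-\mathcal I\|_{\rm sp}\le Cn^{-1/2}$, and $\|\chi_t(F(h))-n^{-1/2}\varphi_t(h)\|_{L^2}\le Cn^{-1/2}\|h\|$.*

*(ii) $h'\mathcal Ih\asymp h'\Omega h\asymp|h|_2^2\asymp\|h\|^2$ on $\mathbb R^p$.*

*(iii) If $r_\ell\to0$, there is $c_0>0$ such that every $\theta\in\mathbb R^p$ with $|\theta-\theta_0|_\infty\le c_0$ satisfies*
$$\|R(\theta;\Gamma_0)\|_{\max}\ge c\|\theta-\theta_{(\ell)}\|-Cr_\ell.$$

*Proof.* Write $\Gamma_0=\Gamma^z+\mathcal C\bar\Sigma\mathcal C'$, where $\Gamma^z$ is defined like $\Gamma_0$ with $\mathbf z_t$ in place of $\mathbf y_t$. By (2) and the definitions of $H$ and $Z_t$,
$$\mathcal E\Gamma^z=0,\qquad\dot{\mathcal C}=-\mathcal CH,\qquad\dot{\mathcal E}\mathcal C=\dot\Pi+\Pi H,\qquad\dot{\mathcal E}(\mathbf z_t-\mu)=\Pi Z_t.$$
Differentiating (3) therefore gives
$$\dot R=\dot{\mathcal E}\Gamma^z+\Pi\,\Xi\,\mathcal C',\qquad\Xi=(H\bar\Sigma)^s-\dot S,\qquad\operatorname{diag}(\Pi\,\Xi\,\Pi')=0. \tag{C2}$$
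Since $W\Pi=W$, the first term of $\dot R$ contributes exactly the first term of $\mathcal I$ to $D$. The second contributes $\langle\Pi'F(h_1)\mathcal C,\Xi(h_2)\rangle$.

Write $M_1\simeq M_2$ if $\|M_1-M_2\|\le C\|h\|$. The matrices $\Pi-I_n$ and $W-\bar\Sigma^{-1}$ have the form $xy'/n$ with bounded entries in $x$ and $y$. Multiplying such a matrix by one with $|\cdot|_2\le C\|h\|$ gives a matrix $\simeq0$. Also $\dot\Pi\simeq0$. Hence
$$\Pi'F(h)\mathcal C=W(\dot\Pi+\Pi H)\simeq\bar\Sigma^{-1}H,\qquad P_{F(h)}\simeq\operatorname{off}(\bar\Sigma^{-1}H),\qquad\Xi\simeq\operatorname{off}(H\bar\Sigma)^s=\bar\Sigma^{1/2}\Psi\bar\Sigma^{1/2}.$$
The last two relations use that $P_F$ and $\Pi\Xi\Pi'$ are hollow. The second contribution to $D$ is thus
$$\tfrac12\langle\Psi(h_1),\Psi(h_2)\rangle+O(n^{-1/2}\|h_1\|\|h_2\|).$$
Finally, $\zeta_t=WZ_t(h)$ when $F=F(h)$. This proves (i).

For (ii), (A2) gives $h'\mathcal Ih\le C|h|_2^2$, which we combine with B2(ii) and B4(i). The linear and quadratic parts of $\varphi_t$ are uncorrelated, $W\bar\Sigma W=W$, and $c\bar\Sigma\preceq\varpi_t\Sigma_t\preceq C\bar\Sigma$. So $h'\Omega h\asymp h'\mathcal Ih$, with equality if $\varpi_t\Sigma_t=\bar\Sigma$ for all $t$.

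For (iii), put $h=\theta-\theta_{(\ell)}$. Integrating along the segment and using Lemma C1(ii),
$$\langle F(h),R(\theta;\Gamma_0)-R(\theta_{(\ell)};\Gamma_0)\rangle\ge h'Dh-C(c_0+r_\ell)\|h\|^2\ge c\|h\|^2.$$
The left side is at most $C\|h\|(\|R(\theta;\Gamma_0)\|_{\max}+Cr_\ell)$. ∎

The next proof uses the decay argument of Demko, Moss and Smith (1984) and the exponential weights of Combes and Thomas (1973).

**Lemma C3.** *Under Assumption 2(b), if $h\in\mathbb R^p$ satisfies $|h_1'Dh|\le|h_1|_1$ for all $h_1\in\mathbb R^p$, then $|h|_\infty\le C$.*

*Proof.* Taking $h_1=h$ gives $\|h\|\le C$. Let $e$ index the pairs (channel, link), each located at one endpoint of its link. Let $1_e$ be the direction that raises that single weight by one. Let $y=(y_e)$ collect the weights of $h$, and put $\mathsf D_{ee'}=n\,1_e'D1_{e'}$. Then
$$\|y\|\le C\sqrt n,\qquad x'\mathsf Dx\ge c\|x\|^2\ \text{ for all }x,\qquad\|\mathsf Dy\|_{\max}\le C.$$
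The last bound follows by taking $h_1=1_e$, since $|1_e|_1=2/n$. The $\pi$-component of $h$ is handled by Lemma C1(iii) and (iv).

Call a matrix *local* if its $(i,j)$ entry is at most $C(\rho^{\operatorname{dist}(i,j)}+1/n)$ in absolute value. By polynomial growth, products of local matrices are local. The matrices $J_n$, $W$, $\Pi$ and $(\Pi\circ\Pi)^{-1}$ are local. So is $e^{sG_k}$ for $|s|\le1$, by its power series. So is a SAR inverse, because for a small constant $a>0$ the series
$$B^{-1}=a\sum_{j\ge0}(I_n-aB'B)^jB'$$
converges geometrically in spectral norm, and its $j$th term vanishes beyond distance $2j+1$.

In direction $1_e$, the matrices $\dot{\mathcal E}$, $H$ and $H'$ are sums or integrals of products of local matrices with one factor supported on that link. By (C2), the $i$th absolute row sum of $F(1_e)$, and each entry in row $i$ of $\dot R$, are at most $C(\rho^{\operatorname{dist}(i,e)}+1/n)$. Summing over $i$ gives
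$$|\mathsf D_{ee'}|\le C(\rho^{\operatorname{dist}(e,e')}+1/n).$$

Fix $e_0$ and a small constant $a>0$, and let $\psi_e=\exp\{-a\operatorname{dist}(e,e_0)\}$. Then $\|\psi\|\le C_a$. The $e$th entry of $\mathsf D(\psi\circ y)-\psi\circ\mathsf Dy$ is $\sum_{e'}\mathsf D_{ee'}(\psi_{e'}-\psi_e)y_{e'}$.

For the exponentially decaying part of the bound on $\mathsf D$, use $|\psi_{e'}-\psi_e|\le(\exp\{a\operatorname{dist}(e,e')\}-1)\psi_{e'}$. Bounding row and column sums shows that this part contributes at most $Ca\|\psi\circ y\|$ in norm. The $1/n$ part contributes at most $C\|\psi\|$, because $\|y\|\le C\sqrt n$. Thus
$$c\|\psi\circ y\|\le Ca\|\psi\circ y\|+C\|\psi\|.$$
For small $a$ this gives $|y_{e_0}|\le C$. Degrees are bounded, so $|h|_\infty\le C$. ∎

**Independent batches.** Let $\mathbf y_t^\circ$ be $\mathbf y_t$ with all errors dated $t-\nu$ or earlier set to zero. It has the same mean as $\mathbf y_t$ and still satisfies (2). The vectors $\mathbf y_t^\circ$ and $\mathbf y_s^\circ$ are independent when $|t-s|\ge\nu$. Moreover, $\mathbb E\sum_t\|\mathbf y_t-\mathbf y_t^\circ\|^2\le CN\rho^{2\nu}$, which is smaller than any power of $1/N$.

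Compare Algorithm 1 on the two data sets. An entry of the median in Step 1 is rounded differently with probability at most $N$ times the difference between its two values. So the two versions of $\tilde\theta$ coincide with probability approaching one. The later operations are medians, Lipschitz weights, polynomials of fixed degree, and inverses that are well conditioned by Lemma C5. The final outputs therefore differ by $O_p(N^{-a})$ for every $a$. The population matrices are also unchanged to this order. From now on we work with $\mathbf y_t^\circ$ and drop the superscript.

Each batch is a simple random sample of $w$ windows, where $\sqrt T\lesssim w$. The discarded periods are a fraction $\tilde O(T^{-1/2})$ of the sample. Apply Hoeffding's inequality with $x=w^{-1/2}\log N$ and a union bound. With probability approaching one, all batch averages of
$$\omega_t,\qquad\omega_t\mathbb E\mathbf y_t,\qquad\omega_t\mathbb E\mathbf y_t\mathbf y_t'$$
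are entrywise within $\tilde O(T^{-1/4})$ of their full-sample averages. We condition on such an allocation.

**Lemma C4.** *Suppose that $\hat\omega_t$ is a function of $\mathbf y_t$ with*
$$0\le\hat\omega_t\lesssim1,\qquad\|\hat\omega_t-\omega_t\|_{L^2}\lesssim\delta,\qquad\operatorname{Var}(\hat\omega_t)\lesssim\min\{1/n,\ \delta^2/T\}. \tag{C3}$$
*Let $\bar\Gamma_b=\mathbb E\hat\Gamma_b$. Then, for nonrandom $M$ and $F$ with $|M|_2,|F|_2\le C$:*

*(i) $\|\bar\Gamma_b-\Gamma_0\|_{\max}\lesssim\delta$. With unit weights, $\delta$ can be replaced by $T^{-1/4}$.*

*(ii) $\operatorname{Var}\langle M,\hat\Gamma_b\rangle\lesssim1/N$.*

*(iii) $|\langle F,R(\theta_0;\bar\Gamma_b)\rangle|\lesssim\delta/\sqrt N$, and*
$$\Big\|\langle F,R(\theta_0;\hat\Gamma_b)\rangle-\frac1{\tau\sqrt n}\sum_{t\in b}\chi_t(F)\Big\|_{L^2}\lesssim\sqrt{\delta/N}.$$

*Proof.* (i) With the true weights,
$$\bar\Gamma_b=\operatorname{avg}_{t,s}\omega_t\omega_s(\mathbb E\mathbf y_t\mathbf y_t'-\mathbb E\mathbf y_t\,\mathbb E\mathbf y_s').$$
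The same expression averaged over all pairs in the sample is $\Gamma_0$. Pairs within a window are a fraction $1/w$ of the pairs in a batch, so the claim follows from the choice of allocation. Estimating the weights adds $\tilde O(\delta)$ by the Cauchy–Schwarz inequality.

(ii) Let $Q_{ts}=n^{-1}(\mathbf y_t-\mathbf y_s)'M(\mathbf y_t-\mathbf y_s)$. By (A2) and (A3), $|\mathbb EQ_{ts}|\le C$ and $\operatorname{Var}Q_{ts}\le C/n$. Then (C3) gives $\operatorname{Var}(\hat\omega_t\hat\omega_sQ_{ts})\lesssim1/n$. There are of order $\tau^2$ such terms, and each is independent of all but $O(\nu\tau)$ of the others. The variance of their average is therefore $\tilde O(1/(n\tau))$.

(iii) For $M=M_F(\theta_0)$, (2) and (C1) give
$$nQ_{ts}=(\zeta_t-\zeta_s)'(E_t-E_s)+(E_t-E_s)'P_F(E_t-E_s).$$
For $t$ and $s$ in different windows, $E_t-E_s$ is independent of $\zeta_t-\zeta_s$. Hence $\mathbb EQ_{ts}=0$ and $\|Q_{ts}\|_{L^4}\le Cn^{-1/2}$.

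By (C3), $(\hat\omega_t\hat\omega_s-\omega_t\omega_s)Q_{ts}$ has mean $\tilde O(\delta/\sqrt N)$. Its $L^2$-norm is $\tilde O(\sqrt{\delta/n})$, because $\|\hat\omega_t-\omega_t\|_{L^4}\lesssim\sqrt\delta$. This proves the first claim. By the counting argument in (ii), it also lets us replace $\hat\omega$ by $\omega$ in the second.

By symmetry in $(t,s)$, the resulting statistic equals
$$\frac1{n\tau}\sum_{t\in b}\omega_t\Big\{(\operatorname{avg}_s\omega_s)(\zeta_t'E_t+E_t'P_FE_t)-\operatorname{avg}_s\,\omega_s(\zeta_s+P_F'E_s)'E_t\Big\},$$
where $s$ ranges over the other windows of the batch. The allocation gives
$$\operatorname{avg}_s\omega_s=\bar\omega+\tilde O(\delta),\qquad\|\operatorname{avg}_s\omega_s\mathbb E\zeta_s\|\lesssim\delta\sqrt n.$$
These two errors produce martingale sums with $L^2$-norm $\tilde O(\delta/\sqrt N)$.

What remains is $n^{-1}$ times an average of the terms $\omega_t\omega_s(\zeta_s-\mathbb E\zeta_s+P_F'E_s)'E_t$. Each has second moment $O(n)$ and is a product of two independent centered vectors. The terms indexed by $(t,s)$ and $(t',s')$ are uncorrelated unless both $t$ and $s$ lie within $\nu$ of $\{t',s'\}$. The remainder thus has $L^2$-norm $\tilde O(1/(\tau\sqrt n))$, which is $\tilde O(\delta/\sqrt N)$. ∎

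**Lemma C5.** *With probability approaching one:*

*(i) $|\tilde\theta-\theta_0|_\infty\lesssim\delta$ and $|\tilde\theta-\theta_0|_2\lesssim\eta_0$.*

*(ii) Conditionally on Step 1, the weights of the later batches satisfy (C3).*

*(iii) $|\tilde F(h)-F(h)|_j\lesssim\delta|h|_j$ for $j=1,2$. Both $\tilde D$ and $\partial m(\tilde\theta;\bar\Gamma_b)$, as $p\times p$ matrices, are within $\tilde O(\delta)$ of $D$ in spectral norm. Also $\|\tilde D_q^-\|_{\rm sp}\le C$, and under Assumption 2(b) Lemma C3 holds for $\tilde D$.*

*Proof.* (i) In this part $\Gamma_0$ has unit weights. Apply Lemma C4(ii) to a matrix whose only nonzero entry is $\sqrt n$. This shows that each entry of $\hat\Gamma_b$ has variance $\tilde O(1/T)$. An entry lies within two standard deviations of its mean with probability at least $3/4$. By Hoeffding's inequality, the probability that at least half of $\nu$ batches violate this is at most $2e^{-c\nu}$. A union bound over the entries gives $\|\check\Gamma-\Gamma_0\|_{\max}\lesssim\eta_0$.

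Comparing $\check\theta$ with $\theta_{(\ell)}$ and using Lemma C1(iii), we get $\|R(\check\theta;\Gamma_0)\|_{\max}\lesssim\eta_0$. By B4(ii), $|\check\theta-\theta_0|_\infty\to0$ on this event.

Under Assumption 2(a), Lemma C2(iii) gives $\|\check\theta-\theta_{(\ell)}\|\lesssim\eta_0$. Hence $\|\tilde\theta-\theta_{(q_0)}\|\lesssim\eta_0$, and
$$|\tilde\theta-\theta_0|_\infty\lesssim\sqrt{q_0}\,\eta_0\lesssim\eta_0^{\iota}\le\delta.$$

Under Assumption 2(b), let $h=\check\theta-\theta_0$. Taylor expansion gives
$$|h_1'Dh|\le C|h_1|_1\{\|R(\check\theta;\Gamma_0)\|_{\max}+|h|_\infty^2\}.$$
Lemma C3 then yields $|h|_\infty\lesssim\eta_0$.

(ii) Only variance weights need an argument. In that case $1/n\le\delta^2/T$. With probability approaching one, $\|\tilde{\mathbf y}\|^2\le Cn$, and the mean of $E_t$ over the first batch has norm at most $\delta\sqrt n$.

Let $x_t=\mathcal E(\tilde\theta)(\mathbf y_t-\tilde{\mathbf y})$. By (2) and part (i), $\mathbb E\|x_t-E_t\|^2\lesssim n\delta^2$. So $\|x_t\|^2/n$ has mean $1/\omega_t+\tilde O(\delta)$, and by (A3) it has variance $O(1/n)$. The weight is a function of this variable with Lipschitz constant $\log^2N$, which gives (C3).

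(iii) The median argument now gives $\|\tilde\Gamma-\Gamma_0\|_{\max}\lesssim\delta$. By Lemma C1(iii), $\|S(\tilde\theta;\tilde\Gamma)-\bar\Sigma\|_{\max}\lesssim\delta$. Since $\|v\|^2\ge cn$, the estimate of $W$ has error $\tilde O(\delta)$ in $|\cdot|_\infty$. Lemma C1(iv) then gives the bound on $\tilde F$.

By Lemma C1(ii) and (A2), the Jacobian is Lipschitz in spectral norm with respect to $F$ in $|\cdot|_2$, to $\theta$ in $|\cdot|_\infty$, and to $\Gamma$ in $\|\cdot\|_{\max}$. This gives the two Jacobian bounds. It follows that $h'\tilde Dh\ge c\|h\|^2$, which bounds $\tilde D_q^-$.

Finally, Lemma C1(iii) gives $|h_1'(\tilde D-D)h|\lesssim\delta|h_1|_1|h|_\infty$. This perturbation can be absorbed in the conclusion of Lemma C3. ∎

We now also condition on Steps 1 and 2, on the event of Lemma C5. The remaining batches are independent, and $\tilde\theta$, $\tilde F$ and $\tilde D$ are constants.

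**Lemma C6.** *Let $\vartheta_1,\dots,\vartheta_K$ be independent of one another and of batch $b$. Suppose that they lie in the $q'$-sieve, where $q'\le q$ and $q'\lesssim\delta^2N$. Suppose also that, for some $\eta\ge N^{-1/2}$ with $r_q\lesssim\eta$,*
$$|\mathbb E\vartheta_i-\theta_0|_\infty\lesssim\delta,\qquad|\mathbb E\vartheta_i-\theta_0|_2\lesssim\eta,\qquad\|\operatorname{Var}\vartheta_i\|_{\rm sp}\lesssim1/N. \tag{C4}$$
*Then*
$$\mathcal T_{q,b}(\vartheta_1,\dots,\vartheta_K)=\theta_{(q)}-\tilde D_q^-\{m(\theta_0;\hat\Gamma_b)+\mathsf r\},$$
*where $\|\mathbb E\mathsf r\|\le Cr_q+\tilde O(\delta\eta)$ and $\|\operatorname{Var}\mathsf r\|_{\rm sp}\lesssim\delta^2/N$.*

*Proof.* Put $\Delta_i=\vartheta_i-\tilde\theta$ and $\Delta_0=\theta_0-\tilde\theta$. Let $\Lambda$ be a $k$-linear map into a Hilbert space with $\|\Lambda[h_1,\dots,h_k]\|\le\prod_i|h_i|_\infty$. We claim that
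$$\mathbb E\|\Lambda[\Delta_1,\dots,\Delta_k]\|^2\lesssim\delta^{2k}. \tag{C5}$$
For $k=1$, the mean of $\Delta_1$ contributes $\tilde O(\delta^2)$. Each coordinate vector has $|\cdot|_\infty\le C$, so the centered part contributes at most $Cq'\|\operatorname{Var}\vartheta_1\|_{\rm sp}\lesssim\delta^2$. For $k>1$, use induction and independence: apply the case $k=1$ to the map $h\mapsto\Lambda[\Delta_1,\dots,\Delta_{k-1},h]$, which takes values in an $L^2$ space.

Let $\psi$ be the sum in (5), and define
$$\mathsf r=\psi-m(\theta_0;\hat\Gamma_b)-\tilde D(\vartheta_1-\theta_{(q)}).$$
The stated representation holds because $\tilde D_q^-\tilde D$ is the identity on the $q$-sieve. Split $m(\cdot\,;\hat\Gamma_b)=\bar m+m^*$, where $\bar m=m(\cdot\,;\bar\Gamma_b)$. All derivatives below are evaluated at $\tilde\theta$.

The contribution of $m^*$ to $\mathsf r$ is
$$m^*(\tilde\theta)-m^*(\theta_0)+\sum_{k=1}^K\frac1{k!}\partial^km^*[\Delta_1,\dots,\Delta_k].$$
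It has mean zero. For a unit vector $a$, Lemmas C1(i) and C4(ii) give
$$\|a'\partial^km^*[h_1,\dots,h_k]\|_{L^2}\lesssim N^{-1/2}\prod_i|h_i|_\infty$$
throughout the ball of Lemma C1. By (C5), this contribution has variance $\tilde O(\delta^2/N)$ in every direction.

For the other contribution, expand $\bar m(\theta_0)$ around $\tilde\theta$ to order $K$. The contribution equals
$$\begin{aligned}&(\partial\bar m-\tilde D)(\vartheta_1-\theta_{(q)})+\partial\bar m[\theta_{(q)}-\theta_0]\\&\qquad+\sum_{k=2}^K\frac1{k!}\{\partial^k\bar m[\Delta_1,\dots,\Delta_k]-\partial^k\bar m[\Delta_0,\dots,\Delta_0]\},\end{aligned}$$
up to a nonrandom remainder of norm $\tilde O(\delta^{K+1})$, which is $\tilde O(\delta\eta)$ by (A1).

By Lemma C5(iii) and Lemma C2(ii), the first term has mean $\tilde O(\delta\eta)$ and variance $\tilde O(\delta^2/N)$. The second is nonrandom, with norm at most $Cr_q$.

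By independence, the mean of the $k$th term in braces is obtained by replacing each $\Delta_i$ with $\mathbb E\Delta_i$. Change the arguments to $\Delta_0$ one at a time. Each resulting difference has one argument $\mathbb E\vartheta_i-\theta_0$, of $|\cdot|_2$-norm $\tilde O(\eta)$, and $k-1$ arguments of $|\cdot|_\infty$-norm $\tilde O(\delta)$. By Lemma C1(ii), the mean is $\tilde O(\delta\eta)$.

The centered part of the $k$th term is
$$\sum_{i=1}^k\partial^k\bar m[\Delta_1,\dots,\Delta_{i-1},\vartheta_i-\mathbb E\vartheta_i,\mathbb E\Delta_{i+1},\dots,\mathbb E\Delta_k].$$
In a unit direction, the $i$th summand is $\Lambda_i'(\vartheta_i-\mathbb E\vartheta_i)$, where $\Lambda_i\in\mathbb R^p$ is independent of $\vartheta_i$. Lemma C1(ii) and (C5) give $\mathbb E\|\Lambda_i\|^2\lesssim\delta^{2(k-1)}$. The variance is therefore $\tilde O(\delta^2/N)$. ∎

### C.2 Proof of Theorems

*Proof of Theorem 4.1.* The eigenvalue bounds follow from Lemma C2(ii).

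We first show by induction that every level-$j$ estimate satisfies (C4) with $\eta=\eta_j$. For $j=0$ this is Lemma C5(i). Let $\vartheta$ be a level-$j$ estimate. Its inputs are built from disjoint batches, so Lemma C6 applies. By Lemma C4, $m(\theta_0;\hat\Gamma_b)$ has mean $\tilde O(\delta/\sqrt N)$ and variance $\tilde O(1/N)$. Using (A1),
$$\|\mathbb E\vartheta-\theta_{(q_j)}\|\lesssim\eta_j+\delta\eta_{j-1}\lesssim\eta_j,\qquad\|\operatorname{Var}\vartheta\|_{\rm sp}\lesssim1/N.$$
This gives the second and third bounds in (C4).

Under Assumption 2(a), the first bound follows from
$$|\mathbb E\vartheta-\theta_0|_\infty\lesssim\sqrt{q_j}\,\eta_j\lesssim\eta_j^\iota\le\delta.$$

Under Assumption 2(b), (5) gives $h'\tilde D(\mathbb E\vartheta_1-\mathbb E\vartheta)=\langle\tilde F(h),R_*\rangle$, where
$$R_*=\sum_{k=0}^K\frac1{k!}\partial^kR(\tilde\theta;\bar\Gamma_b)[\mathbb E\Delta_1,\dots,\mathbb E\Delta_k].$$
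Since $R(\theta_0;\Gamma_0)=0$, Lemmas C1(iii) and C4(i) give $\|R_*\|_{\max}\lesssim\delta$. Lemma C3 for $\tilde D$ then gives $|\mathbb E\vartheta-\mathbb E\vartheta_1|_\infty\lesssim\delta$. This completes the induction. There are only $K$ levels, so the accumulated logarithmic factors have bounded degree.

Now apply Lemma C6 to Step 4, with $q=\ell$ and $\eta=\eta_K=N^{-1/2}$. Let $F_*=\tilde F(\tilde D^{-1\prime}f)$. Together with Lemma C4(iii) and $\sqrt Nr_\ell\to0$, this yields
$$\sqrt N f'(\hat\theta_b-\theta_{(\ell)})=-\sqrt{T/\tau}\ \xi_b+o_{L^2}(1),\qquad\xi_b=\tau^{-1/2}\sum_{t\in b}\chi_t(F_*), \tag{C6}$$
uniformly in $b$.

The $\xi_b$ are independent with mean zero, and Burkholder's inequality gives $\mathbb E\xi_b^4\le C$. By Lemmas C2(i) and C5(iii), $|F_*-F(\mathcal I^{-1}f)|_2\to0$. The $\chi_t$ are uncorrelated, and Step 4 uses a fraction $1-o(1)$ of the periods. Hence
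$$\frac1L\sum_b\mathbb E\xi_b^2=\frac1T\sum_t\mathbb E\chi_t(F(\mathcal I^{-1}f))^2+o(1)=f'\mathcal Vf+o(1).$$

Averaging (C6) over $b$ gives
$$\sqrt Nf'(\hat\theta-\theta_{(\ell)})=-L^{-1/2}\sum_b\xi_b+o_p(1).$$
Since $L\to\infty$, Lyapunov's theorem gives the normal limit. It holds along every sequence of conditioning values in events whose probability tends to one, and therefore holds unconditionally. The statement for $\hat\pi$ follows by the Cramér–Wold device. ∎

*Proof of Theorem 4.2.* (i) By (C6) and $L\tau/T\to1$,
$$f'\hat{\mathcal V}f=L^{-1}\sum_b\xi_b^2+o_p(1).$$
The result follows from Chebyshev's inequality and $\mathbb E\xi_b^4\le C$.

(ii) This part concerns the original model (1). The hypothesis gives $\varpi_t\Sigma_t=\bar\Sigma$, so $\Omega=\mathcal I$ by the proof of Lemma C2(ii).

Let $M$ be a linear-quadratic moment. It is unchanged if $V_t(\theta)$ is replaced by $V_t(\theta)-B_3(\mathbf c_n+\alpha_tl_n)$. At $\theta_0$ this vector equals $E_t$, and its derivative is $Z_t(h)+H(h)E_t$ plus a time-invariant vector. The derivatives of $Q_t$ and $P_t$ contribute terms with mean zero.

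Expand the forward deviations, and absorb products of errors from different periods into the instrument of the later period. We obtain
$$M(\theta_0)=\sum_t(\bar Q_t'E_t+\tfrac12E_t'\bar P_tE_t),\qquad\mathbb E\,\partial M[h]=\sum_t\{\mathbb E\bar Q_t'Z_t(h)+\operatorname{tr}(\bar P_tH(h)\Sigma_t)\}.$$
Here $\bar Q_t$ is predetermined with $\bar Q_t'v=0$, and $\bar P_t$ is nonrandom, symmetric and hollow.

We have $\bar Q_t'\bar\Sigma W=\bar Q_t'$ and $\bar\Sigma^{1/2}\Psi\bar\Sigma^{1/2}=\varpi_t\operatorname{off}(H\Sigma_t)^s$. So the expected derivative equals $\operatorname{Cov}(M,\sum_t\varphi_t(h))$. By the Cauchy–Schwarz inequality,
$$(\mathbb E\,\partial M[h])^2\le\operatorname{Var}(M)\,Nh'\mathcal Ih.$$
Maximizing over linear combinations of the moments gives $D_*'\Omega_*^{-1}D_*\preceq\mathcal I$. ∎

*Proof of Theorem 4.3.* Apply Theorems 4.1 and 4.2(i) with $f$ equal to $\phi_k(d)/\|\phi_k(d)\|$ on the $\lambda_k$-block and zero elsewhere. The standard error is of order $\|\phi_k(d)\|/\sqrt N$, so the approximation error is negligible. ∎

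*Proof of Theorem 4.4.* **Design.** Use the basis $1,\sqrt2\cos d,\sqrt2\sin d,\sqrt2\cos2d,\dots$ on one period, extended by zero. Let $d_j$, $j=1,\dots,4\ell$, be $j/(4\ell)$ times the period, so that $\cos(2\ell d_j)=(-1)^j$. The first $\ell$ basis functions are orthonormal on the even grid points, and also on the odd ones.

Group the units into $n/2$ pairs, and spread the within-pair distances as evenly as possible over the grid. Distances between pairs lie outside the support, and diagonal weights are zero. The numbers of pairs at two grid points differ by a factor of at most two, so B2(ii) holds.

Let $x$ equal $(1,(-1)^j)'$ on a pair at distance $d_j$. Set $X_t=(-1)^tx$ and $Y_0=x$, and set the fixed effects to zero. Let $\Upsilon=\{\cos(2\ell d_{ij})\}$ on the pairs. Then $\Upsilon^2=I_n$ and $\Upsilon x=x$.

**The two models.** Put $G_2=0$, with $\gamma=0$ for SAR and $\gamma=-1$ for MESS, so that $A=0$. For $\varrho\in\{0,(4\ell)^{-\varsigma}\}$, take independent $N(0,\sigma^2)$ errors and
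$$\begin{aligned}\text{SAR: }&\quad G_1=-\varrho\Upsilon,&&G_3=\varrho\Upsilon,&&\beta=1+\varrho,&&\sigma=1-\varrho^2;\\ \text{MESS: }&\quad G_1=\varrho\Upsilon,&&G_3=-\varrho\Upsilon,&&\beta=e^\varrho,&&\sigma=1.\end{aligned}$$
In every case $B_1^{-1}x\beta=x$ and $B_3B_1=\sigma I_n$. Hence the vectors $Y_t-X_t$ are independent $N(0,I_n)$, which proves (ii) and (iii). The matrix $\Upsilon$ is a multiple of basis matrix number $4\ell$, so $r_q=2\varrho\le2q^{-\varsigma}$ for $q\le\ell$. Assumptions B1–B3 are immediate.

**Identification.** At $\varrho=0$, separating the random and nonrandom parts of $Z_t(h)$ gives
$$h'\mathcal Ih\ge\frac cn\Big\{\|J_n(\dot\gamma I_n+\dot G_2)\|^2+\|J_n(\dot B_1-\dot\beta I_n+\dot\gamma I_n+\dot G_2)x\|^2+\|\dot B_1+\dot B_3\|^2\Big\}.$$
The first term is at least $cn(\dot\gamma^2+\|\dot\lambda_2\|^2)$.

If $\dot b$ is the weight function of $\dot B_1$, then $(\dot B_1-\dot\beta I_n)x$ equals $\{(-1)^j\dot b(d_j)-\dot\beta\}x$ on a pair at distance $d_j$. This vector sums to zero on each odd pair, and at least a third of the pairs are odd. So $J_n$ retains at least a third of its squared norm. Orthonormality on each parity then gives
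$$\|J_n(\dot B_1-\dot\beta I_n)x\|^2\ge cn(\|\dot\lambda_1\|^2+\dot\beta^2).$$
The third term is at least $cn\|\dot\lambda_1+\dot\lambda_3\|^2$. By the triangle inequality, these three bounds imply $\mathcal I\succeq cI_p$.

In the second model the distribution of the data is the same, and by (A2) the matrix $\mathcal I$ changes by $O(\varrho)$ in spectral norm. So B4(i) holds in both models.

Finally, let $\Theta$ consist of the sieve vectors that lie within a small fixed $|\cdot|_\infty$-distance of the first model and have truncation errors at most $q^{-\varsigma}$ for all $q$. It contains $\theta_{(\ell)}$ for both models. Lemma C2(iii) and (B1) give B4(ii).

Any estimator has the same distribution under the two models, while the two centerings of $\sqrt N\hat\beta$ differ by at least $\sqrt N(4\ell)^{-\varsigma}$. The last assertions follow. ∎

**Remark C1.** A change of regressors makes this design identified link by link. Let $X_t$ cycle through $x^a,-x^a,x^b,-x^b$. Here $x^b=(1,-1)'$ on every pair, while $x^a=(1,1)'$ on half of the pairs and $(-1,-1)'$ on the rest. In the computation above at $\varrho=0$, the pattern $x^b$ controls $\dot b+\dot\beta$ on every link, and $x^a$ then controls $\dot\beta$. Thus B4(i) holds for the link sieve. By Lemma C3, B4(ii) holds on a small $|\cdot|_\infty$-ball.
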